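\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\bf A Short Proof of the Invariance Principle for the Functional Sieve Bootstrap, with a Corrected Rate Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract} We give a short proof that the functional sieve bootstrap (FSB) reproduces the Brownian limit of the partial sum process of a functional time series. One orthogonal projection splits the bootstrap series into an i.i.d.\ sequence, a small remainder and a telescoping term. No consistency of the fitted autoregressive matrices is needed. The result was stated by Paparoditis, Wegner and Wendler. We show by a counterexample that their hypotheses are insufficient, because they allow the spectral density matrix of the scores to be too close to singular. We replace their four rate conditions by a single one, in which the power $n^{1/2}$ cannot be increased. Their conditions on cumulants and on the innovation distribution are not needed.

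\section{Introduction}

Let $X_1,\ldots,X_n$ be observations of a centered stationary process $\mathcal X=\{X_t,t\in\Z\}$ with values in a separable Hilbert space $\Hs$. Under short-range dependence, the partial sum process
\[ Z_n(t)=n^{-1/2}\sum_{s=1}^{\lfloor nt\rfloor}X_s,\qquad t\in[0,1], \]
converges weakly to a Brownian motion $W$ in $\Hs$; see \cite{BHR,Jirak}. The covariance operator of $W(1)$ is given by
\begin{equation}\label{eq.CW}
\langle C_Wx,y\rangle=\sum_{h\in\Z}\Cov(\langle X_0,x\rangle,\langle X_h,y\rangle).
\end{equation}

Since $C_W$ is unknown, it is natural to resample. The functional sieve bootstrap (FSB) of Paparoditis \cite{PAP} fits a vector autoregression (VAR) of order $p$ to the first $m$ principal component scores and resamples its residuals. In fixed dimension, invariance principles for the sieve bootstrap are due to Park \cite{Park} and to Chang, Park and Song \cite{CPS}, who use the Beveridge--Nelson decomposition of the fitted model. The functional case is Theorem~2.1 of Paparoditis, Wegner and Wendler \cite{PWW}. Their argument, the only one known to us, passes through three auxiliary processes. It compares autoregressive and moving average coefficients of growing dimension by means of a series of lemmas from \cite{PAP}.

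Our first aim is a proof without these comparisons. The Yule--Walker equations are orthogonality relations in an inner product that is exactly shift invariant. In that inner product we write the current observation as a forward prediction error, minus a backward prediction error, plus a coboundary. Under the bootstrap the first term is i.i.d., the second is negligible and the third telescopes. The coboundary is a linear version of Gordin's \cite{Gordin}. The use of both time directions is modelled on the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ} and L.~Wu \cite{LWu}. Like \cite{PWW}, we couple i.i.d.\ sequences in the Mallows metric of \cite{BF}.

Our second aim is to correct the hypotheses. \emph{We do not prove Theorem~2.1 of \cite{PWW} under exactly its printed assumptions, because in that form it is false}; see Theorem~\ref{th.counter}. It becomes true if one adds a mild lower bound on the spectral density of the scores (Corollary~\ref{cor.PWW}). Most of the other assumptions can then be removed (Theorem~\ref{th.boot}). The algorithm and the conclusion are unchanged.

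Section~2 describes the procedure and states the results. Section~3 records the consequence for the CUSUM test. The main theorem is proved in Appendix~A. Appendix~B contains the counterexample and is not needed for that proof.

\section{Notation and Main Result}

Put $x\otimes y=\langle x,\cdot\rangle y$ and
\[ \Cc_h=\E\,X_0\otimes X_h,\qquad \Fc_\omega=\frac1{2\pi}\sum_{h\in\Z}\Cc_he^{-ih\omega}. \]
The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_N$, and $\|\cdot\|_q$ is the $L^q$ norm of a random element. Let $\lambda_1\ge\lambda_2\ge\ldots$ be the eigenvalues of $\Cc_0$, with orthonormal eigenfunctions $v_j$. The score vector is $\xi_t=(\langle X_t,v_j\rangle)_{j\le m}$. We write $\delta_m$ for the minimum over $\omega$ of the smallest eigenvalue of its spectral density matrix.

\subsection{The FSB Procedure}

\begin{description}
\item[Step 1:] Compute the leading eigenfunctions $\hat v_1,\ldots,\hat v_m$ of the operator $\widehat\Cc_0=n^{-1}\sum_{t=1}^n(X_t-\bar X_n)\otimes(X_t-\bar X_n)$, and the scores $\hat\xi_t=(\langle X_t,\hat v_j\rangle)_{j\le m}$.
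\item[Step 2:] Compute the Yule--Walker matrices $\widehat A_1,\ldots,\widehat A_p$ of these scores, with or without mean correction, and the residuals $\hat e_t=\hat\xi_t-\sum_{j=1}^p\widehat A_j\hat\xi_{t-j}$, $p<t\le n$.
\item[Step 3:] Draw $e_t^*$ i.i.d.\ from the centered residuals, and let $\xi_t^*$ be the stationary solution of $\xi_t^*=\sum_{j=1}^p\widehat A_j\xi^*_{t-j}+e_t^*$. Draw $U_t^*$ i.i.d.\ from the centered values of $X_s-\sum_{j\le m}\hat\xi_{j,s}\hat v_j$, $1\le s\le n$. Set
\[ X_t^*=X^*_{t,m}+U_t^*,\qquad X^*_{t,m}=\sum_{j=1}^m\xi^*_{j,t}\hat v_j. \]
\item[Step 4:] Form $Z^*_{n,m}(t)=n^{-1/2}\sum_{s=1}^{\lfloor nt\rfloor}X_s^*$, $t\in[0,1]$.
\end{description}

\subsection{Bootstrap validity}

Suppose that $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with i.i.d.\ $\varepsilon_t$. For $i\ge0$, let $X_t^{(i)}$ be obtained by replacing $\varepsilon_{t-i},\varepsilon_{t-i-1},\ldots$ by independent copies, and put $\nu_i=\|X_t-X_t^{(i)}\|_4$. Following \cite{HK}, we call $\mathcal X$ $L^4$--$M$ approximable if $\|X_0\|_4<\infty$ and $\sum_i\nu_i<\infty$. Then $\|\Cc_h\|_{HS}\le\|X_0\|_2\,\nu_{|h|}$, so $\Fc_\omega$ is bounded and continuous.

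\begin{assumption}\label{ass1}
$\mathcal X$ is centered and $L^4$--$M$ approximable, and $\ker\Fc_\omega=\{0\}$ for all $\omega$.
\end{assumption}

In particular, $\delta_m>0$ and the $v_j$ form a basis of $\Hs$.

\begin{assumption}\label{ass2}
$m=m(n)\to\infty$, $p=p(n)\to\infty$ and
\begin{equation}\label{eq.rate}
\frac1{\delta_m}\left(\frac{p^{3/2}\log^3n}{n^{1/2}}+\frac1{n(\lambda_m-\lambda_{m+1})^2}\right)\to0.
\end{equation}
\end{assumption}

\begin{thm}\label{th.boot}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Then $Z^*_{n,m}\Rightarrow W$ in probability, where $W$ is the Brownian motion in $\Hs$ determined by \eqref{eq.CW}.
\end{thm}

The mode of convergence is that of \cite{PWW}. Every subsequence has a further subsequence along which, almost surely, the conditional law of $Z^*_{n,m}$ converges weakly to the law of $W$ in $D([0,1],\Hs)$.

In \cite{PWW} the same conclusion is claimed under Assumption~\ref{ass1}, $m,p\to\infty$ and the following conditions. Here $A_j(m)$ and $e_t(m)$ are the coefficients and innovations in the VAR($\infty$) representation of $\xi_t$.
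\begin{enumerate}
\item[(a)] $\mathcal X$ is purely nondeterministic, the $\lambda_j$ are distinct, $\sum_h(1+|h|)\|\Cc_h\|_N<\infty$, and the fourth order cumulant operators are summable in nuclear norm. For each $K$, the distribution function of the first $K$ components of $e_t(m)$ tends to a continuous distribution function as $m\to\infty$.
\item[(b)] $m^3=O(p)$.
\item[(c)] $p^7n^{-1/2}\lambda_m^{-2}\big(\sum_{j\le m}\alpha_j^{-2}\big)^{1/2}\to0$, where $\alpha_j=\min_{i\ne j}|\lambda_i-\lambda_j|$.
\item[(d)] $\delta_m^{-1}\sum_{j>p}j\|A_j(m)\|_{HS}\to0$.
\item[(e)] $m^4p^2\|\widetilde A_{p,m}-A_{p,m}\|_{HS}=O_P(1)$. The matrix $A_{p,m}$ collects the coefficients of the best linear predictor of $\xi_t$ of order $p$, and $\widetilde A_{p,m}$ is its Yule--Walker estimator from the true scores.
\end{enumerate}

\begin{cor}\label{cor.PWW}
The conclusion of Theorem~\ref{th.boot} holds under Assumption~\ref{ass1} if $m,p\to\infty$, condition {\rm(c)} is satisfied, and $\delta_m\ge c\lambda_m^2p^{-3}$ for some $c>0$.
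\end{cor}

\begin{proof}
We have $\alpha_m\le\lambda_m-\lambda_{m+1}\le\lambda_m$. Hence (c) gives $p^7\lambda_m^{-3}=o(n^{1/2})$, and so
\[ p^{3/2}/\delta_m\le c^{-1}(p^7\lambda_m^{-3})^{2/3}=o(n^{1/3}). \]
It also gives $n^{-1}(\lambda_m-\lambda_{m+1})^{-2}=o(\lambda_m^4p^{-14})=o(\delta_m)$. Thus \eqref{eq.rate} holds.
\end{proof}

The added bound holds, for example, if $\Fc_\omega\ge c\,\Cc_0^2$ for all $\omega$. Some addition is unavoidable:

\begin{thm}\label{th.counter}
Let $0<\eta<1/20$. There are a process in $L^2[0,1]$ and nondecreasing sequences $m,p\to\infty$ which satisfy Assumption~\ref{ass1} and {\rm(a)--(e)}, but for which $Z^*_{n,m}\Rightarrow W$ in probability fails. They also satisfy \eqref{eq.rate} with $n^{1/2}$ replaced by $n^{1/2+3\eta}$.
\end{thm}

\begin{rem}
The proof of Lemma~A.1 in \cite{PWW} uses, with reference to Lemma~6.3 of \cite{PAP}, that the Yule--Walker matrices from estimated and from true scores are close. This step fails in our example. Theorem~\ref{th.counter} shows that the power $n^{1/2}$ in \eqref{eq.rate} is sharp. We make no such claim for the other factors in \eqref{eq.rate}.
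\end{rem}

\section{Change Point Detection}

Suppose that we observe $X_t+n^{-r}\mu\,1\{t>k^*\}$, $1\le t\le n$, where $\mu\in\Hs$, $k^*=k^*(n)$ and $r>1/4$. The null hypothesis is $\mu=0$. The proof of Theorem~\ref{th.boot} also covers these data, which gives the counterpart of Theorem~3.1 in \cite{PWW}.

\begin{cor}\label{cor.cusum}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and apply the FSB to these observations. Then, in probability, $Z^*_{n,m}\Rightarrow W$ and
\[ \max_{1\le k<n}\Big\|Z^*_{n,m}(k/n)-\frac knZ^*_{n,m}(1)\Big\|\Rightarrow\sup_{t\in[0,1]}\|W(t)-tW(1)\|. \]
\end{cor}

\appendix

\section{Proofs}

We use the following notation. The letter $C$ denotes constants that do not depend on $n$.
\begin{itemize}
\item $P$ and $P_m$ are the orthogonal projections onto the spans of $\hat v_1,\ldots,\hat v_m$ and of $v_1,\ldots,v_m$. We identify $\mathbb R^m$ with the range of $P$. Thus $\hat\xi_t=PX_t$, $\xi_t^*=X^*_{t,m}$, and an $m\times m$ matrix is an operator $c$ with $c=PcP$.
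\item A \emph{filter} is a polynomial $b(z)=\sum_jb_jz^j$ with Hilbert--Schmidt coefficients. It acts on sequences by $(bY)_t=\sum_jb_jY_{t-j}$. We put $|b|^2=\sum_j\|b_j\|_{HS}^2$ and use the same notation for power series. Expectations are always taken with the coefficients of a filter held fixed.
\item $V_{i,j}$ is the finite dimensional space of filters $b_iz^i+\dots+b_jz^j$ with $m\times m$ matrix coefficients.
\item A bold letter denotes a sequence that has been set to zero outside $\{1,\ldots,n\}$. If the Yule--Walker estimator is mean corrected, $\bX_t$ stands for $X_t-\bar X_n$ on $\{1,\ldots,n\}$. Put
\[ \widehat\Gamma_h=\frac1n\sum_{t\in\Z}\bX_{t-h}\otimes\bX_t,\qquad\Delta=\sum_{|h|\le p}\|\widehat\Gamma_h-\Cc_h\|_{HS}. \]
\item For sequences, $\langle Y,Y'\rangle_n=n^{-1}\sum_{t\in\Z}\langle Y_t,Y'_t\rangle$. For filters, $\langle b,b'\rangle_n=\langle b\bX,b'\bX\rangle_n$. The associated norm is $\|\cdot\|_n$, and $\perp$ refers to this inner product.
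\end{itemize}
Multiplication by $z$ preserves $\langle\cdot,\cdot\rangle_n$. The Yule--Walker equations say that
\begin{equation}\label{eq.YW}
\widehat A(z):=P-\sum_{j=1}^p\widehat A_jz^j\ \perp\ V_{1,p}.
\end{equation}
Expanding in autocovariances and applying the Cauchy--Schwarz inequality at each lag gives
\begin{equation}\label{eq.compare}
\big|\langle b,b'\rangle_n-\E\langle(bX)_0,(b'X)_0\rangle\big|\le\Delta\,|b|\,|b'|,\qquad b,b'\in V_{0,p}.
\end{equation}

\medskip
\noindent{\bf Proof of Theorem~\ref{th.boot}:} Apart from textbook tools such as the ergodic theorem and Doob's inequality, we need three classical facts.
\begin{enumerate}
\item[(F1)] (\cite{Whittle}) Suppose that the block Toeplitz matrix formed from given autocovariance matrices at lags $0,\ldots,p$ is positive definite. Then the Yule--Walker polynomial is invertible on $|z|\le1$. The VAR($p$) process with this polynomial and the Yule--Walker innovation covariance has the given autocovariances at lags $0,\ldots,p$.
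\item[(F2)] (\cite[Lemma~8.3]{BF}) Let $d_2$ be the infimum of the $L^2$ distance over all couplings of two laws on $\Hs$. Convergence in $d_2$ is equivalent to weak convergence together with convergence of the second moment of the norm.
\item[(F3)] (\cite{Kuelbs}) The partial sum process of a centered, square integrable i.i.d.\ sequence in $\Hs$ converges weakly to the Brownian motion with the same covariance operator.
\end{enumerate}

We first define the sequence that the i.i.d.\ part of the bootstrap will imitate. Let $\Pi$ be the orthogonal projection in $L^2(\Omega;\Hs)$ onto the closure of $\{(bX)_0:b\text{ a filter}\}$. For $h\ge1$, $X_h^{(h)}$ is centered and independent of $X_0,X_{-1},\ldots$, so $\|\Pi X_h\|_2\le\nu_h$. Hence $G_0=\sum_{h\ge1}\Pi X_h$ converges in $L^2$. For every Hilbert--Schmidt operator $c$,
\begin{equation}\label{eq.G}
\E\langle G_0,cX_{-j}\rangle=\sum_{h>j}\langle\Cc_h,c\rangle_{HS},\qquad j\ge0.
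\end{equation}
Let $G_t$ be the time shifts of $G_0$, and put
\[ D_t=X_t+G_t-G_{t-1}. \]
The process $(X_t,G_t,D_t)$ is centered, stationary and ergodic. By \eqref{eq.G}, $D_0$ is uncorrelated with $X_{-1},X_{-2},\ldots$, and therefore with $D_{-1},D_{-2},\ldots$. Since $\sum_{t=1}^n(D_t-X_t)=G_n-G_0$ is bounded in $L^2$,
\[ \Var\langle D_0,x\rangle=\lim_{n\to\infty}\Var\langle Z_n(1),x\rangle=\langle C_Wx,x\rangle,\qquad x\in\Hs. \]
So $D_0$ has covariance operator $C_W$.

\begin{lem}\label{le.1}
Every subsequence has a further subsequence along which, almost surely,
\[ \sqrt p\,\Delta/\delta_m\to0,\qquad\|P-P_m\|\to0,\qquad\|\bX-P\bX\|_n\to0, \]
and, for large $n$,
\begin{equation}\label{eq.lower}
\|b\|_n^2\ge\delta_m|b|^2\qquad\text{for all }b\in V_{0,p}.
\end{equation}
\end{lem}

From now on, limits are taken along such a subsequence. We fix a realization of the data for which Lemma~\ref{le.1} and the countably many applications of the ergodic theorem below are valid.

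\begin{lem}\label{le.2}
For large $n$ there are $\phi,\beta\in V_{0,p}$ and $g\in V_{0,p-1}$ with
\begin{equation}\label{eq.key}
P=\phi-\beta+(z-1)g,\qquad\phi\perp V_{1,p},\qquad\beta\perp V_{0,p-1}.
\end{equation}
They satisfy $\|\phi\bX-\mathbf D\|_n\to0$, $\|\beta\|_n\to0$ and $\|g\|_n=O(1)$.
\end{lem}

Write $b_t^*=(b\xi^*)_t$. The first relation in \eqref{eq.key} is an identity between polynomials, so we may apply it to $\xi^*$. This gives
\begin{equation}\label{eq.sum}
\sum_{t=1}^kX_t^*=\sum_{t=1}^k\phi_t^*+R_k^*,\qquad R_k^*=g_0^*-g_k^*-\sum_{t=1}^k\beta_t^*+\sum_{t=1}^kU_t^*.
\end{equation}

\begin{lem}\label{le.3}
$\E^*\max_{k\le n}\|R_k^*\|=o(\sqrt n)$.
\end{lem}

\begin{lem}\label{le.4}
$\big(n^{-1/2}\sum_{s=1}^{\lfloor nt\rfloor}\phi_s^*\big)_{t\in[0,1]}\Rightarrow W$.
\end{lem}

The theorem follows from \eqref{eq.sum} and the last two lemmas. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{le.1}:} We bound $\Delta$ by the projection argument of \cite{WBWu}. Let $\mathcal P_s=\E[\,\cdot\,|\varepsilon_j,j\le s]-\E[\,\cdot\,|\varepsilon_j,j<s]$, and set $\nu_i=0$ for $i<0$. Replacing only $\varepsilon_{t-i}$ by an independent copy changes $X_t$ by at most $2\nu_i$ in $L^4$. Hence, for $h\ge0$ and in Hilbert--Schmidt norm,
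\[ \|\mathcal P_{t-i}(X_{t-h}\otimes X_t)\|_2\le2\|X_0\|_4(\nu_i+\nu_{i-h}). \]
For fixed $i$ these variables are orthogonal in $t$. Summing over $t$ and then over $i$ gives $\|\widehat\Gamma_h-(1-h/n)\Cc_h\|_2\le Cn^{-1/2}$, uniformly in $h\le p$. The same argument gives $\|\bar X_n\|_2\le Cn^{-1/2}$, so mean correction changes the $\widehat\Gamma_h$ by $O_P(n^{-1/2})$, uniformly in $h$. Thus
\begin{equation}\label{eq.Delta}
\Delta=O_P(pn^{-1/2}),\qquad\|\widehat\Cc_0-\Cc_0\|=O_P(n^{-1/2}).
\end{equation}

Let $Q=I-P_m$ and $\tau=\|P-P_m\|$. Since the two projections have equal rank, $\tau=\|QP\|\le1$. The identity $QP\widehat\Cc_0=\Cc_0QP+Q(\widehat\Cc_0-\Cc_0)P$ gives $\hat\lambda_m\tau\le\lambda_{m+1}\tau+\|\widehat\Cc_0-\Cc_0\|$. Here $\hat\lambda_m$ is the $m$th eigenvalue of $\widehat\Cc_0$, which is at least $\lambda_m-\|\widehat\Cc_0-\Cc_0\|$. We obtain the Davis--Kahan bound \cite{DK}
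\begin{equation}\label{eq.DK}
\tau\le2\|\widehat\Cc_0-\Cc_0\|/(\lambda_m-\lambda_{m+1}).
\end{equation}
By \eqref{eq.rate}, both $\sqrt p\Delta/\delta_m$ and $\tau^2/\delta_m$ tend to zero in probability, and hence almost surely along a further subsequence. Since $\delta_m\le\delta_1$, also $\tau\to0$.

For fixed $K\le m$ we have $\|\bX-P\bX\|_n\le\tau\|\bX\|_n+\|\bX-P_K\bX\|_n$. By the ergodic theorem the right side tends to $(\sum_{j>K}\lambda_j)^{1/2}$, which is arbitrarily small.

Finally, every unit vector $x$ in the complexified range of $P$ satisfies
\[ \|\Fc_\omega^{1/2}x\|\ge\|\Fc_\omega^{1/2}P_mx\|-C\tau\ge\sqrt{\delta_m}(1-\tau)-C\tau=(1-o(1))\sqrt{\delta_m}. \]
Therefore, uniformly in $b\in V_{0,p}$,
\[ \E\|(bX)_0\|^2=\int_{-\pi}^\pi\|b(e^{-i\omega})\Fc_\omega^{1/2}\|_{HS}^2\,d\omega\ge(2\pi-o(1))\delta_m|b|^2. \]
Together with \eqref{eq.compare} and $\Delta=o(\delta_m)$, this gives \eqref{eq.lower}. \qed

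\medskip
\noindent{\bf Proof of Lemma~\ref{le.2}:} Put $T_j=\sum_{h\ge1}\Cc_h-\sum_{h=1}^j\widehat\Gamma_h$. By \eqref{eq.lower}, there is a unique $u\in V_{0,p}$ that satisfies the following sample version of \eqref{eq.G}:
\[ \langle u,cz^j\rangle_n=\langle T_j,c\rangle_{HS}\qquad\text{for }0\le j\le p\text{ and all matrices }c. \]
Let $g$ be the orthogonal projection of $u$ onto $V_{0,p-1}$, and set
\[ \beta=u-g,\qquad\phi=P+u-zg. \]
For $1\le j\le p$ we have $\langle zg,cz^j\rangle_n=\langle g,cz^{j-1}\rangle_n=\langle u,cz^{j-1}\rangle_n$. Hence
\[ \langle\phi,cz^j\rangle_n=\langle\widehat\Gamma_j+T_j-T_{j-1},c\rangle_{HS}=0, \]
and \eqref{eq.key} follows.

Fix a rational $\epsilon>0$ and a filter $q$, not depending on $n$, with $\|G_0-(qX)_0\|_2<\epsilon$. For large $n$, $q_n=PqP$ belongs to $V_{0,p-1}$. Moreover $|q_n-q|\to0$, because $P\to I$ strongly. By \eqref{eq.compare}, \eqref{eq.G} and Lemma~\ref{le.1}, uniformly in $b\in V_{0,p}$,
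\begin{align*}
|\langle u-q_n,b\rangle_n|&\le\big|\E\langle G_0-(q_nX)_0,(bX)_0\rangle\big|+(\sqrt p+|q_n|)\Delta|b|\\
&\le(\epsilon+o(1))\|b\|_n.
\end{align*}
Taking $b=u-q_n$ yields
\[ \|\beta\|_n^2+\|g-q_n\|_n^2=\|u-q_n\|_n^2\le\epsilon^2+o(1). \]
The ergodic theorem gives $\limsup\|q_n\bX-\mathbf G\|_n\le\epsilon$; the boundedly many boundary terms are $o(\sqrt n)$ and do not contribute. As $\epsilon$ is arbitrary, $\|\beta\|_n\to0$ and $\|g\bX-\mathbf G\|_n\to0$. In particular $\|g\|_n=O(1)$. Since $\phi=P+\beta+(1-z)g$ and $D=X+(1-z)G$, we also get $\|\phi\bX-\mathbf D\|_n\to0$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{le.3}:} By Doob's inequality,
\[ \E^*\max_{k\le n}\Big\|\sum_{t=1}^kU_t^*\Big\|^2\le4n\|\bX-P\bX\|_n^2=o(n). \]

For the other terms, let $\widehat\Sigma=n^{-1}\sum_{t\in\Z}(\widehat A\bX)_t\otimes(\widehat A\bX)_t$ be the Yule--Walker innovation covariance. By \eqref{eq.lower}, it is invertible and (F1) applies. Put $\psi(z)=\widehat A(z)^{-1}\widehat\Sigma^{1/2}$ and $\zeta_t^*=\widehat\Sigma^{-1/2}e_t^*$, so that $\xi^*=\psi\zeta^*$. We claim that
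\begin{equation}\label{eq.flat}
|g\psi|=\|g\|_n,\qquad\|(\beta\psi)(e^{i\omega})\|_{HS}=\|\beta\|_n\quad\text{for all }\omega.
\end{equation}
Let $\zeta$ be a white noise in $\mathbb R^m$ with identity covariance, and $Y=\psi\zeta$. By (F1), $\E\langle(bY)_0,(b'Y)_0\rangle=\langle b,b'\rangle_n$ on $V_{0,p}$. This gives the first equality. It also shows that $(\beta Y)_0$ is uncorrelated with $Y_0,\ldots,Y_{1-p}$. The same vector is uncorrelated with $\zeta_1,\zeta_2,\ldots$, and so, by the VAR recursion, with every $Y_t$, $t\ge1-p$. Thus $\beta Y$ is a white noise. Its spectral density is constant, which is the second equality.

For a matrix $c$, the filter $b=c\widehat\Sigma^{-1/2}\widehat A$ has $\|b\|_n=\|c\|_{HS}$, and $c\zeta_0^*$ is a centered draw from $(b\bX)_t$, $p<t\le n$. By \eqref{eq.lower},
\[ \|(b\bX)_t\|^2\le\delta_m^{-1}\|c\|_{HS}^2\sum_{j=0}^p\|\bX_{t-j}\|^2. \]
Put $\kappa=p^2/\delta_m^2$. By \eqref{eq.rate}, $\kappa\log^6n=o(n)$ and $p=o(n)$. Since $n^{-1}\sum_t\|\bX_t\|^4=O(1)$, we get
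\[ \E^*\|c\zeta_0^*\|^2\le2\|c\|_{HS}^2,\qquad\E^*\|c\zeta_0^*\|^4\le C\kappa\|c\|_{HS}^4. \]
Independent centered elements of $\Hs$ satisfy $\E\|\sum_iY_i\|^4\le3(\sum_i\E\|Y_i\|^2)^2+\sum_i\E\|Y_i\|^4$. So for every matrix power series $d(z)=\sum_id_iz^i$,
\begin{equation}\label{eq.four}
\E^*\|(d\zeta^*)_t\|^4\le C|d|^2\big(|d|^2+\kappa\max_i\|d_i\|_{HS}^2\big).
\end{equation}

With $d=g\psi$, this gives $\E^*\max_{0\le k\le n}\|g_k^*\|^4\le Cn(1+\kappa)=o(n^2)$.

A sum of $k\le n$ consecutive $\beta_t^*$ corresponds to $d=(1+z+\dots+z^{k-1})\beta\psi$. By \eqref{eq.flat}, $|d|^2=k\|\beta\|_n^2$ and
\[ \max_i\|d_i\|_{HS}\le\frac{\|\beta\|_n}{2\pi}\int_{-\pi}^{\pi}\min\Big(k,\frac\pi{|\omega|}\Big)d\omega\le C\|\beta\|_n\log n. \]
By \eqref{eq.four}, the fourth moment of such a sum is at most $C\|\beta\|_n^4(k^2+\kappa k\log^2n)$. Each set $\{1,\ldots,k\}$ is a disjoint union of dyadic blocks of different lengths, and there are at most $n2^{-j}$ dyadic blocks of length $2^j$ in $\{1,\ldots,n\}$. Hence, as in the Rademacher--Menshov inequality,
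\begin{align*}
\Big(\E^*\max_{k\le n}\Big\|\sum_{t=1}^k\beta_t^*\Big\|^4\Big)^{1/4}&\le C\|\beta\|_n\sum_{0\le j\le\log_2n}\big(n2^j+n\kappa\log^2n\big)^{1/4}\\
&\le C\|\beta\|_n\big(\sqrt n+(n\kappa\log^6n)^{1/4}\big)=o(\sqrt n).
\end{align*}
This completes the proof. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{le.4}:} The filter $\phi-\phi(0)\widehat A$ belongs to $V_{1,p}$. By \eqref{eq.YW} and \eqref{eq.key} it is also orthogonal to $V_{1,p}$, so it vanishes. Thus the variables $\phi_t^*=\phi(0)e_t^*$ are i.i.d. Their law is the centered empirical law of $(\phi\bX)_t$, $p<t\le n$.

By the ergodic theorem, $p=o(n)$ and (F2), the empirical law of $D_{p+1},\ldots,D_n$ converges in $d_2$ to the law of $D_0$. Since $\|\phi\bX-\mathbf D\|_n\to0$ and $\E D_0=0$, so does the law of $\phi_1^*$. We can therefore construct i.i.d.\ pairs $(\phi_t^*,D'_t)$ with $D'_t$ distributed as $D_0$ and $\E^*\|\phi_1^*-D'_1\|^2\to0$. Doob's inequality gives
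\[ \frac1n\E^*\max_{k\le n}\Big\|\sum_{t=1}^k(\phi_t^*-D'_t)\Big\|^2\le4\E^*\|\phi_1^*-D'_1\|^2\to0. \]
By (F3), the partial sum process of the $D'_t$ converges to $W$. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{cor.cusum}:} The shift changes each sample autocovariance by a deterministic term of order $n^{-2r}$ and by cross terms of order $n^{-r-1/2}$ in $L^2$, uniformly in the lag. Since $r>1/4$, \eqref{eq.Delta} remains true. The shift tends to zero uniformly in $t$, so it does not affect the ergodic averages used above. The proof of Theorem~\ref{th.boot} therefore applies unchanged. The second assertion follows by continuous mapping. \qed

\section{A Counterexample}

\noindent{\bf Proof of Theorem~\ref{th.counter}:} The example contains a small signal that reveals the next value of the first score. Rare events hide this signal from the population covariances and slightly rotate the population eigenfunctions. In a sample without a rare event, the estimated scores expose the signal, while the true scores do not.

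\medskip
\noindent\emph{Construction.} Split an orthonormal basis of $L^2[0,1]$ into one vector $v_1$ and blocks $k=1,2,\ldots$ of three vectors each. The coordinates $x_t=\langle X_t,v_1\rangle$ are i.i.d.\ $N(0,1)$. Large integers $N_1<N_2<\ldots$ will be chosen recursively. Put $s_1=1/4$ and $s_{k+1}=s_kN_k^{-2}$, and let
\[ m(n)=3k,\qquad p(n)=p_k=(3k)^3\qquad\text{for }N_k\le n<N_{k+1}. \]
We describe block $k$ and drop the index $k$. It uses four i.i.d.\ sequences, which are independent of each other, of $x$ and of those of the other blocks:
\begin{itemize}
\item $a_t=0$ with probability $1/2$, and $a_t=\pm\sqrt2$ with probability $1/4$ each;
\item $c_t=\pm1$ with probability $1/2$ each;
\item $\chi_t=1$ with probability $1-1/N$, and $\chi_t=1-N$ otherwise;
\item $\gamma_t$ is standard normal in $\mathbb R^3$.
\end{itemize}
Note that $\E\chi_t=0$, $\E\chi_t^2=N-1$ and $\E\chi_t^4\le N^3$. With $\epsilon=N^{-3/4-\eta}$ and $\rho=(1+N^{-1/5})^{1/2}$, set
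\[ y_t=2c_t1\{a_t=a_{t-1}=0\},\qquad w_t=x_{t+1}+x_{t-p},\qquad h_t=\epsilon\chi_tw_t. \]
The three coordinates of $X_t$ in this block are
\[ s\big[(2a_t,\ \rho a_{t-1}+h_t,\ y_t+h_t)+N^{-2}\gamma_t\big]. \]
In asymptotic statements below, $k$ and $N_1,\ldots,N_{k-1}$ are fixed and $N=N_k\to\infty$. Implied constants may depend on the fixed quantities, but not on $N_{k+1},N_{k+2},\ldots$. Each step will hold once $N_k$ is large enough.

\medskip
\noindent\emph{Step 1: Assumption~\ref{ass1} and conditions {\rm(a)--(d)}.}
Let $\varepsilon_t$ consist of $x_{t+1}$ and of the variables $(a_t,c_t,\chi_t,\gamma_t)$ of all blocks; it can be coded as an element of $\Hs$. Block $k$ is a function of $\varepsilon_t,\ldots,\varepsilon_{t-p_k-1}$, and its $L^4$ norm is at most $Cs_k$ with an absolute constant $C$. Hence $\mathcal X$ is purely nondeterministic and $L^4$--$M$ approximable. Count $x$ as a block with $s_0=p_0=1$. A joint cumulant of coordinates from blocks $k_1,\ldots,k_4$ is bounded by $C\prod_is_{k_i}$, and it vanishes unless all lags are at most $C\max_ip_{k_i}$. Since $\sum_ks_kp_k^3<\infty$, the cumulant operators are summable in nuclear norm.

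The sequence $x$ and the sequences $a,y,h,\gamma$ of all blocks are white noises, uncorrelated with each other at all lags. This is due to the independent centered factors $c_t$ and $\chi_t$. Thus $\Cc_j=0$ for $|j|>1$, and $\Fc_\omega$ is block diagonal. The terms $\gamma_t$ make $\Fc_\omega$ injective. With $\sigma^2=\Var h_t\asymp N^{-1/2-2\eta}$, block $k$ of $\Cc_0$ is
\[ s^2\left[\begin{pmatrix}4&0&0\\0&\rho^2+\sigma^2&\sigma^2\\0&\sigma^2&1+\sigma^2\end{pmatrix}+N^{-4}I\right]. \]
Its eigenvalues lie in $[s^2,5s^2]$ and are at least $s^2N^{-1/5}$ apart. So all $\lambda_j$ are distinct, and they are ordered by blocks. The middle eigenvector is $(0,\cos\theta,\sin\theta)$, where $\tan2\theta=2\sigma^2N^{1/5}$ and $\theta\asymp N^{-3/10-2\eta}$.

For $m=3k$ the true scores are therefore $(E_t,sR_t,sS_t)$. Here $E_t$ consists of $x_t$ and the scores of the earlier blocks, and
\begin{align*}
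R_t&=2a_t+N^{-2}\gamma_{t,1},\\
S_t&=\rho\cos\theta\,a_{t-1}+\sin\theta\,y_t+(\cos\theta+\sin\theta)h_t+N^{-2}(\cos\theta\,\gamma_{t,2}+\sin\theta\,\gamma_{t,3}).
\end{align*}
Let $\rho'$ be the population regression coefficient of $S_t$ on $R_{t-1}$. Then $S_t-\rho'R_{t-1}$ is a white noise, uncorrelated with $R$ and $E$ at all lags. The earlier blocks have the same structure, with their last two scores regressed on their lagged first score. So the scores form an exact VAR(1) process, and (d) is trivial. The first $K$ components of $e_t(m)$ do not depend on $m\ge K$, and each has an independent Gaussian summand. This completes (a).

Condition (b) holds by definition. The expression in (c) is $O(N^{-3/10})$, uniformly in $n\ge N$. The VAR(1) matrix is bounded and the innovation covariance is bounded below by a multiple of $\sigma^2$, so $\delta_m^{-1}=O(N^{1/2+2\eta})$. Hence the left side of \eqref{eq.rate}, with $n^{1/2+3\eta}$ in place of $n^{1/2}$, also tends to zero uniformly in $n\ge N$. We take $N_k$ so large that both expressions are below $1/k$.

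\medskip
\noindent\emph{Step 2: condition {\rm(e)}.}
Let $n\ge N$ and $r_t=(S_t-\rho'R_{t-1})/\sin\theta$. Then $r_t-y_t$ is uncorrelated with $y_t$, and $\|r_t\|_2=O(L)$ with $L=N^{1/20+\eta}$. The vector
\begin{equation}\label{eq.state}
\Xi_t=\big((E_{t-j},R_{t-j})_{0\le j<p},\ (r_{t-j})_{0\le j<p-1},\ S_{t-p+1}\big)
\end{equation}
is the image of $(\xi_t,\ldots,\xi_{t-p+1})$ under an invertible matrix of norm $O(1/\theta)$. In these coordinates, $\widetilde A_{p,m}-A_{p,m}$ is the least squares coefficient of $e_t(m)$ on $\Xi_{t-1}$, both computed from the zero-padded scores.

The boundary terms, and mean correction if it is used, contribute $O_P(n^{-1}\theta^{-2})=o_P(1)$ to the normalized Gram matrix and $O_P(n^{-1}\theta^{-1})$ to the cross moments. The other terms are averages of finitely dependent variables. Each $\chi_t$ is independent of all other variables in the construction. Therefore every Gram entry, except the diagonal entries belonging to $r$, is within $O_P(n^{-1/2}L^2)=o_P(1)$ of its expectation. For those diagonal entries,
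\[ \frac1n\sum_tr_t^2\ge\frac1n\sum_ty_t^2+\frac2n\sum_ty_t(r_t-y_t)=1+o_P(1). \]
In the population, each $r_{t-j}$ is uncorrelated with the other entries of $\Xi_t$, and the covariance matrix of the entries from $E$, $R$ and $S$ is bounded below. So the inverse Gram matrix is $O_P(1)$.

The products of $e_t(m)$ with the entries of $\Xi_{t-1}$ are centered and $O(L)$ in $L^2$. Hence the cross moments are $O_P(n^{-1/2}L)$. In the original coordinates we obtain, uniformly in $n\ge N$,
\[ \|\widetilde A_{p,m}-A_{p,m}\|_{HS}=O_P(n^{-1/2}L/\theta)=O_P(N^{-3/20+3\eta})=o_P(1). \]
We take $N_k$ so large that $m^4p^2\|\widetilde A_{p,m}-A_{p,m}\|_{HS}>1$ has probability at most $1/k$ for all $n\ge N_k$, with $m=3k$ and $p=p_k$. This gives (e).

\medskip
\noindent\emph{Step 3: the estimated scores for $n=N$.}
The event
\[ \Omega_N=\{\chi_1=\dots=\chi_N=1,\ a_0=a_N=0\} \]
has probability tending to $1/(4e)>0.09$. We work on this event, where $h_t=\epsilon w_t$ throughout the sample.

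First delete the later blocks and the term $N^{-2}\gamma_t$ of block $k$. Use the basis formed by $v_1,\ldots,v_{m-2}$ and the three original vectors of block $k$. The sample covariance matrix is then
\[ \operatorname{diag}(\lambda_1,\ldots,\lambda_{m-2},4s^2,\rho^2s^2,s^2)+O_P(N^{-1/2}). \]
Because $a_ty_t=a_{t-1}y_t=0$, its entries $(m-1,m+1)$ and $(m,m+1)$ are even $O_P(N^{-1})$. Let $u$ be a unit eigenvector for its smallest eigenvalue, which is $s^2+O_P(N^{-1/2})$. The rows $i<m$ of the eigenvalue equation give $u_i=O_P(N^{-1/2})$. Row $m$ then gives $N^{-1/5}u_m=O_P(N^{-1})$, and row $m-1$ gives $u_{m-1}=O_P(N^{-1})$. The projection onto the leading $m$ eigenvectors is $I-u\otimes u$. The deleted terms are $O(N^{-2})$ in $L^4$, so by \eqref{eq.DK} restoring them changes this projection by $O_P(N^{-9/5})$.

Let $(\widehat E_t,s\widehat R_t,s\widehat S_t)$ be the first $m$ coordinates of $PX_t$ in this basis, padded with zeros. They are an invertible linear image of $\hat\xi_t$. For $1\le t\le n$, with errors measured in $\|\cdot\|_n$,
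\[ \widehat E_t=E_t+o_P(1),\quad\widehat R_t=2a_t+O_P(N^{-4/5}),\quad\widehat S_t=\rho a_{t-1}+\epsilon w_t+O_P(N^{-4/5}). \]
Put $\hat r_t=(\widehat S_t-\rho\widehat R_{t-1}/2)/\epsilon$. Since $a_0=a_N=0$, the terms in $a$ cancel for every $t\in\Z$. As $N^{-4/5}/\epsilon\to0$, it follows that
\[ \|\hat r-\mathbf w\|_n=o_P(1). \]
Mean correction shifts $\hat r$ by its own mean, which is $o_P(1)$, and adds two boundary values of size $O_P(N^{-1/2}/\epsilon)$. So it preserves this conclusion.

\medskip
\noindent\emph{Step 4: the bootstrap limit.}
Form $\widehat\Xi_t$ from $\widehat E,\widehat R,\hat r,\widehat S$ as in \eqref{eq.state}. In these coordinates the fitted VAR is the least squares regression of $\widehat\Xi_t$ on $\widehat\Xi_{t-1}$ over $t\in\Z$. Call its matrix $\widehat M$. By Step~3, $\widehat\Xi$ is $o_P(1)$-close in $\|\cdot\|_n$ to the stretch $1\le t\le n$ of
\[ \Xi_t^\circ=\big((E_{t-j},2a_{t-j})_{0\le j<p},\ (w_{t-j})_{0\le j<p-1},\ a_{t-p}\big). \]
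This process is stationary and ergodic, its law does not depend on $N$, and its covariance matrix is nonsingular. Hence $\widehat M$ converges in probability to the population regression matrix $M$ of $\Xi^\circ$. Likewise, the law of the resampled residuals converges in $d_2$ to that of $\Xi^\circ_t-M\Xi^\circ_{t-1}$.

The entries from $x$ and $w$ are uncorrelated with all other entries at all lags. Their regression equations are
\[ x_t=\tfrac12w_{t-1}+e_t,\qquad w_t=x_{t-p}+e'_t. \]
Indeed, $e_t=(x_t-x_{t-p-1})/2$ and $e'_t=x_{t+1}$ are uncorrelated with $x_{t-1},\ldots,x_{t-p}$ and with $w_{t-1},\ldots,w_{t-p+1}$. They are also uncorrelated with each other and have variances $1/2$ and $1$. The autoregressive polynomial of this pair has determinant $1-z^{p+1}/2$, and the rest of $M$ is nilpotent. So $M$ is stable.

Summing the bootstrap recursion shows that $n^{-1/2}\sum_{t\le n}\Xi_t^*$ equals $(I-\widehat M)^{-1}$ times the normalized sum of the resampled residuals, up to a boundary term that tends to zero. The coupling in the proof of Lemma~\ref{le.4} shows that the latter sum is asymptotically normal. The $x$-coordinate of $(I-M)^{-1}(\Xi^\circ_t-M\Xi^\circ_{t-1})$ is $2e_t+e'_t$, which has variance $3$. Finally, $\langle U_t^*,v_1\rangle$ has bootstrap variance $o_P(1)$ by Step~3. Thus, on $\Omega_N$, the conditional law of $\langle Z^*_{N,m}(1),v_1\rangle$ approaches $N(0,3)$ in probability.

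An $N(0,3)$ variable exceeds $2$ in absolute value with probability greater than $0.24$. So we can take each $N_k$ so large that
\[ \mathbb P^*\big(|\langle Z^*_{N_k,m}(1),v_1\rangle|>2\big)>0.2 \]
holds with probability at least $0.09$. But $\langle W(1),v_1\rangle$ is $N(0,1)$, and $\mathbb P(|\langle W(1),v_1\rangle|>2)<0.05$. Hence $Z^*_{n,m}\Rightarrow W$ in probability fails. \qed

\end{document}
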